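# A Tight Iteration Bound for Khachiyan's Minimum-Volume Ellipsoid Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Frank–Wolfe method for D-optimal design and minimum-volume enclosing ellipsoids in $\mathbb R^d$, known as the Fedorov–Wynn or Khachiyan algorithm. On $m$ points, it is known to reach accuracy $\varepsilon$ in $O(d\ln\ln m+d/\varepsilon)$ iterations, or in $O(d\ln\ln d+d/\varepsilon)$ after a special initialization. It has been unknown whether the doubly logarithmic term belongs to the algorithm or only to its analysis. In this paper, we show that the worst-case number of iterations is $\Theta(d\log^* d+d/\varepsilon)$, where $\log^*$ is the iterated logarithm. The upper bound holds from every nonsingular start and for any number of points. The lower bound holds for both standard starts, however ties are broken. The algorithm's selection rule has a counterpart in online maximization of confusion-matrix metrics.

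## 1. Introduction

Many tasks in statistics, geometry and learning require the smallest ellipsoid that contains a given set of points. Its dual is the D-optimal design problem (Kiefer & Wolfowitz, 1960). Applications include planning experiments (Fedorov, 1972), rounding polytopes (Khachiyan, 1996), and exploration in bandits and reinforcement learning (Lattimore et al., 2020; Kitamura et al., 2023).

The classical method repeatedly moves weight to the point that lies farthest outside the current ellipsoid (Wynn, 1970; Fedorov, 1972). Following Khachiyan (1996), it is analysed in two phases. The first reaches a constant-factor approximation, and the second reaches the factor $1+\varepsilon$ in $O(d/\varepsilon)$ more iterations. The best bounds for the first phase are $O(d\ln\ln m)$ from uniform weights and $O(d\ln\ln d)$ from the start of Kumar & Yıldırım (2005); see Todd (2016, Chapter 3). To our knowledge, no better upper bound and no superlinear lower bound were known.

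In this paper, we determine the length of both phases up to constant factors. The classical method resembles the Online Metric Maximization Algorithm (OMMA) of Kotłowski et al. (2024), which maximizes a metric linearized at a running confusion matrix. Its analysis uses the chosen prediction only through a comparison with the optimal matrix. Metrics with singular gradients, such as the G-mean and the H-mean, are stabilized there by adding a small constant to the entries.

Khachiyan's algorithm applies the same selection rule to the G-mean of the eigenvalues of a running matrix. The comparison with the optimal matrix then says that the score of the selected point is at least the reciprocal of their *H-mean*. We show that every early step substantially improves either this H-mean or a regularized G-mean. It follows that $O(d)$ steps replace the approximation factor by its logarithm, whereas the usual argument yields only its square root.

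Our results, compared with earlier ones in Table 1, are the following:

- We prove that Khachiyan's algorithm stops after $O(d\log^*d+d/\varepsilon)$ iterations from any nonsingular start.
- We construct instances showing that both terms are necessary, from the uniform start and from the Kumar–Yıldırım start.
- We show that the first phase also has worst-case length $\Theta(d\log^*d)$ for the variants with away steps and with equal weights.

**Table 1.** Worst-case iteration counts, for $d\ge5$, $m\ge 2d$ and $\varepsilon\le1/8$.

| Start | Previous bound | This paper |
|---|---|---|
| Uniform, at most $m$ points | $O(d\ln\ln m+d/\varepsilon)$ | $\Theta(d\log^*\min\{d,m/d\}+d/\varepsilon)$ |
| Kumar–Yıldırım | $O(d\ln\ln d+d/\varepsilon)$ | $\Theta(d\log^*d+d/\varepsilon)$ |
| Arbitrary nonsingular | grows with the initial gap | $\Theta(d\log^*d+d/\varepsilon)$ |

**Related work.** Khachiyan (1996) proved the bound $O(d(\ln d+\ln\ln m+1/\varepsilon))$. Kumar & Yıldırım (2005) removed the dependence on $m$ by changing the start, and Todd (2016) gives the sharper forms in Table 1. Zhao & Freund (2023) extended the analysis to logarithmically homogeneous barriers. Madan et al. (2019) studied the equal-weight variant, again with a doubly logarithmic term. These analyses measure progress by the objective itself.

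Away steps improve the final convergence (Todd & Yıldırım, 2007; Ahipaşaoğlu et al., 2008). Recent high-accuracy methods still use the classical estimate for their warm start (Li et al., 2026). That plain Frank–Wolfe can converge slowly in fixed dimension goes back to Canon & Cullum (1968).

Other algorithms recompute all leverage scores in each round and are faster in many regimes (Cohen et al., 2019; Woodruff & Yasuda, 2025). Exchange methods find constant-factor designs on $O(d)$ points (Madan et al., 2019; Bhaskara et al., 2023). Our subject is the complexity of the classical method, which only needs to find a farthest point in each iteration.

Two of our tools are borrowed. Tracking the trace of an inverse under rank-one updates is the technique of Batson et al. (2012), and regularized determinants are standard in linear bandits (Abbasi-Yadkori et al., 2011). The new ingredients are the dichotomy between these two potentials and the nested lower-bound construction.

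## 2. Problem Setup

Let $d\ge2$, and let $\mathcal X\subset\mathbb R^d$ be a compact set that spans $\mathbb R^d$. A *design* is a finitely supported probability distribution $\xi$ on $\mathcal X$. Its matrix is $C=d\sum_x\xi(x)xx^\top$, and $\mathcal C$ denotes the set of all such matrices. The goal is to maximize the utility
$$\psi(C)=(\det C)^{1/d}$$
over $\mathcal C$. Let $C^\star$ be the maximizer and $\xi^\star$ a design that attains it.

For $C\succ0$, the *score* of a point $x$ is $x^\top C^{-1}x$, and we put
$$\kappa(C)=\max_{x\in\mathcal X}x^\top C^{-1}x .$$
If $C$ is the matrix of $\xi$, the mean score under $\xi$ is one, so $\kappa(C)\ge1$. The theorem of Kiefer & Wolfowitz (1960) states that $\kappa(C^\star)=1$.

**Accuracy.** The standard stopping criterion is $\kappa(C)\le1+\varepsilon$. For $C\in\mathcal C$, the ellipsoid $\{z:z^\top C^{-1}z\le\kappa(C)\}$ contains $\mathcal X$, and its volume is within a factor $\kappa(C)^{d/2}$ of the minimum over ellipsoids centred at the origin. The problem with a free centre reduces to this one in dimension $d+1$ (Khachiyan, 1996), so our upper bounds also cover it.

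**Starts.** The *uniform start* gives weight $1/m$ to each of $m$ points. Its matrix dominates $(d/m)xx^\top$ for every $x\in\mathcal X$, so it has $\kappa\le m/d$.

The *Kumar–Yıldırım start*, in its centred form, selects $d$ points and gives each weight $1/d$. The $i$-th point maximizes $|u_i^\top x|$, where $u_i\ne0$ is orthogonal to the earlier points. In our lower bounds, $u_i$ is the coordinate vector $e_i$. A rotation of the instances handles any other deterministic rule that chooses $u_i$ from the earlier points.

We write $\log^{(j)}$ for the $j$-fold iterate of $\log_2$, and $\log^*u$ for the least $j\ge0$ with $\log^{(j)}u\le1$.

## 3. The algorithm

> **Algorithm 1.**
> **Initialization:** a matrix $C_0\succ0$.
> For $t=0,1,\dots$:
> 1. Select $x_t\in\arg\max_{x\in\mathcal X}x^\top C_t^{-1}x$.
> 2. Update $C_{t+1}=\rho_t\,(C_t+a_tx_tx_t^\top)$.

Write $\kappa_t=\kappa(C_t)$. *Khachiyan's algorithm* starts from $C_0\in\mathcal C$ and uses
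$$a_t=\frac d{d-1}\Big(1-\frac1{\kappa_t}\Big),\qquad \rho_t=\frac1{1+a_t/d}. \tag{1}$$
This choice of $\rho_t$ makes $C_{t+1}$ a convex combination of $C_t$ and $d\,x_tx_t^\top$. The value $a_t$ is the exact line search: it maximizes over $a\ge0$ the gain in $\ln\det$, which equals
$$\ln(1+a\kappa_t)-d\ln(1+a/d). \tag{2}$$

**Motivation.** Since $\nabla\psi(C)=\psi(C)C^{-1}/d$, step 1 maximizes the utility linearized at the running matrix, as OMMA does. In particular, the selected point is at least as good for the linearized utility as the optimal design.

Scores do not change under an invertible linear map $x\mapsto Tx$, $C\mapsto TCT^\top$. For the upper bounds we may therefore assume $C^\star=I$. The Kiefer–Wolfowitz theorem and the comparison just described then give
$$\|x\|\le1\quad\text{for all }x\in\mathcal X, \tag{3}$$
$$\kappa(C)\ \ge\ \sum_x\xi^\star(x)\,x^\top C^{-1}x=\frac1d\operatorname{tr}C^{-1}=:\tau(C). \tag{4}$$

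**Example: diagonal matrices.** If the diagonal of $C$ lists the per-class recalls of a classifier, then $\psi(C)$ is its G-mean and $1/\tau(C)$ is its H-mean. The classical analysis weakens (4) to $\kappa\ge1/\psi$. This loses a great deal when the eigenvalues are uneven, which turns out to be the case in which progress in the determinant can be slow. We therefore keep $\tau$ as a potential.

## 4. Theoretical analysis

For the first phase we need only a mild condition on the steps.

**Assumption 4.1.** Whenever $\kappa_t\ge2$, we have $\frac12\le a_t\le2$ and $e^{-2/d}\le\rho_t\le1$.

The steps (1) satisfy this assumption.

**Theorem 4.2.** *Let Assumption 4.1 hold, let $C_0\succ0$ be arbitrary, and put $K=\min\{d,\kappa_0\}$. For every integer $0\le j\le\log^*(2K)$, there is $t\le12d(j+1)$ with*
$$\kappa_t\le\max\{e^{10},\ \log^{(j)}(2K)\}.$$

**Theorem 4.3.** *Let $0<\varepsilon\le1$. From any nonsingular $C_0\in\mathcal C$, Khachiyan's algorithm reaches $\kappa_t\le1+\varepsilon$ at some*
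$$t\le12d\log^*(2K)+92d+64d/\varepsilon,\qquad K=\min\{d,\kappa_0\}.$$

Both proofs are in Appendix A. With the usual rank-one updates of the scores, an iteration on $m$ points costs $O(md)$ arithmetic operations. The total is thus $O(md^2(\log^*d+1/\varepsilon))$. From the Kumar–Yıldırım start, the resulting design has $O(d\log^*d+d/\varepsilon)$ support points.

The next theorem shows that neither term in the iteration bound can be reduced.

**Theorem 4.4.** *The following hold for the uniform start and for the Kumar–Yıldırım start, however ties are broken.*

*(a) Let $1\le K\le d$, and suppose $h=\log^*K-6\ge1$. There is a set of at most $Kd$ points in $\mathbb R^d$ on which every run satisfying Assumption 4.1 has*
$$\kappa_t\ge512\ \text{ for } t<hd,\qquad \psi(C_t)\le\psi(C^\star)/512\ \text{ for } t\le(h-1)d .$$

*(b) For $d\ge5$, there is a set of $2d$ points in $\mathbb R^d$ on which Khachiyan's algorithm has $\kappa_t\ge1+d/(4d+2t)$ for all $t$.*

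The proofs are in Appendices B and C. The bound on $\psi$ shows that the delay in (a) is not an artifact of the stopping criterion.

**Corollary 4.5.** *The bounds in the last column of Table 1 hold.*

*Proof.* The upper bounds follow from Theorem 4.3, using $\kappa_0\le m/d$ for the uniform start. For $\varepsilon\le1/8$, Theorem 4.4(b) forces at least $d/(4\varepsilon)$ iterations. Theorem 4.4(a) forces at least $d(\log^*K-6)$, where we take $K=\min\{d,m/d\}$ for the first row and $K=d$ for the others. The larger of these two numbers is $\Omega(d\log^*K+d/\varepsilon)$. ∎

*Remark 4.6.* We have not optimized the constants, and Theorem 4.4(a) applies only in extremely high dimension. It shows that no analysis can give an $O(d)$ bound for the first phase.

## 5. Alternative variants of the algorithm

**Away steps.** The Wolfe–Atwood variant of Todd & Yıldırım (2007) compares $\kappa_t-1$ with one minus the smallest score on the current support. It takes the step (1) when the former is larger, which is always so when $\kappa_t>2$. It therefore agrees with Khachiyan's algorithm until $\kappa_t\le2$. By Theorems 4.3 and 4.4, this takes $\Theta(d\log^*d)$ iterations in the worst case.

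**Equal weights.** Taking $a_t=\rho_t=1$ gives Wynn's algorithm, also called maximum-variance sampling. After normalization, its update is the running average used by OMMA. Here $\kappa_n$ is the largest prediction variance after $n$ observations. The start can be any positive definite matrix, including an arbitrarily small ridge term.

**Theorem 5.1.** *There is an absolute constant $c$ such that, for every $C_0\succ0$, Wynn's algorithm has $\kappa_n\le5d/n$ for all $n\ge c\,d\log^*d$.*

The proof is in Appendix A.4. By Theorem 4.4(a), the threshold $d\log^*d$ is optimal up to a constant factor.

## 6. Discussion

Our upper bound uses the fact that the whole set $\mathcal X$ is available in every round. In the protocol of Kotłowski et al. (2024), the available updates are drawn afresh, and no bound independent of the start is then possible. For instance, suppose each round offers one uniformly random coordinate vector and $C_0=\lambda I$. The expected score after $t$ equal-weight steps is at least $(1-1/d)^t/\lambda$.

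Our lower bound covers the step rules of Assumption 4.1. It does not cover fully corrective methods, which reoptimize all weights at each step, or methods that search for farthest points in other norms. We leave open whether such a method can always reach a constant factor with $O(d)$ searches.

## A. Upper bounds

Throughout this appendix $C^\star=I$, so (3) and (4) hold.

### A.1. Two lemmas

Fix $L\ge e^{10}$, put $\lambda=L^{-2}$, and define
$$\Phi(C)=\ln\det(C+I)-\ln\det(C+\lambda I).$$
Each eigenvalue $v$ of $C$ contributes $\ln\frac{v+1}{v+\lambda}$, so
$$0\le\Phi(C)\le2d\ln L .$$
The regularizer $\lambda$ appears only in the analysis.

**Lemma A.1.** *Let $C\succ0$ have $\kappa=\kappa(C)>L$, and let $x\in\mathcal X$ have score $\kappa$. Let $C'=C+axx^\top$ with $\frac12\le a\le2$. Then $\Phi(C')\le\Phi(C)$ and $\tau(C')\le\tau(C)$, and at least one of the following holds:*
$$\Phi(C)-\Phi(C')\ge\tfrac12\ln L, \tag{5}$$
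$$\tau(C)-\tau(C')\ge\frac L{2d}\,\big(1+\tau(C)\big). \tag{6}$$
*If $L\ge2d$, then (5) holds.*

*Proof.* Put $\delta=x^\top(C+\lambda I)^{-1}x$ and $\delta_1=x^\top(C+I)^{-1}x$. Then $\delta_1\le\delta$, and $\delta_1\le1$ by (3). The matrix determinant lemma and the Sherman–Morrison formula give
$$\Phi(C)-\Phi(C')=\ln\frac{1+a\delta}{1+a\delta_1},\qquad \tau(C)-\tau(C')=\frac{a\,x^\top C^{-2}x}{d\,(1+a\kappa)}. \tag{7}$$
Both quantities are nonnegative.

If $\delta\ge L/2$, then
$$\frac{1+a\delta}{1+a\delta_1}\ge\frac a{1+a}\cdot\frac L2\ge\frac L6\ge\sqrt L,$$
which gives (5).

Now suppose $\delta<L/2$. Apply the Cauchy–Schwarz inequality to the vectors $(C+\lambda I)^{-1/2}x$ and $(C+\lambda I)^{1/2}C^{-1}x$, whose inner product is $\kappa$. Since $\delta<\kappa/2$ and $\delta\lambda<1/(2L)$, we obtain
$$\kappa^2\le\delta\big(\kappa+\lambda\,x^\top C^{-2}x\big)\le\frac{\kappa^2}2+\frac{x^\top C^{-2}x}{2L}.$$
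Hence $x^\top C^{-2}x\ge L\kappa^2$. Using (7), $a\ge\frac12$ and $\kappa\ge4$,
$$\tau(C)-\tau(C')\ge\frac{L\kappa^2}{d(\kappa+2)}\ge\frac L{2d}(1+\kappa).$$
The comparison inequality (4) now gives (6).

Finally, if $L\ge2d$, then (6) would make $\tau(C')$ negative. So (5) must hold. ∎

**Lemma A.2.** *Let Assumption 4.1 hold. If $L\ge e^{10}$ and $L\ge\min\{2d,\ \ln(1+\kappa_s)\}$, then $\kappa_t\le L$ for some $t$ with $s\le t\le s+12d$.*

*Proof.* Let $\theta=0$ if $L\ge2d$, and $\theta=1$ otherwise. Define
$$A(C)=\frac{\Phi(C)}{\ln L}+\theta\,\frac dL\,\ln\big(1+\tau(C)\big)\ \ge 0 .$$
When $\theta=1$, the hypothesis and (4) give $\ln(1+\tau(C_s))\le L$. Thus $A(C_s)\le3d$ in both cases.

Consider a step with $\kappa_t>L$, and split it into the rank-one addition and the multiplication by $\rho_t$.

The addition increases neither term of $A$. If (5) holds, the first term falls by at least $\frac12$. Otherwise $\theta=1$ and (6) holds. Then $\ln(1+\tau)$ falls by at least $L/(2d)$, so the second term falls by at least $\frac12$.

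For $e^{-2/d}\le\rho\le1$, we have
$$\det(\rho C+I)\le\det(C+I),\qquad \det(\rho C+\lambda I)\ge\rho^d\det(C+\lambda I),\qquad \tau(\rho C)=\tau(C)/\rho .$$
So the multiplication raises $\Phi$ by at most $2$, and $\ln(1+\tau)$ by at most $2/d$.

Altogether the step lowers $A$ by at least
$$\frac12-\frac2{\ln L}-\frac2L>\frac14 .$$
After $12d$ consecutive such steps $A$ would be negative, which is impossible. ∎

### A.2. Proof of Theorem 4.2

Let $L_j=\max\{e^{10},\log^{(j)}(2K)\}$. We use induction on $j$.

For $j=0$, take $t=0$ if $K=\kappa_0$. Otherwise $K=d$, so $L_0\ge2d$, and Lemma A.2 applies with $s=0$ and $L=L_0$.

Suppose that $j<\log^*(2K)$ and $\kappa_s\le L_j$ for some $s\le12d(j+1)$. Then
$$\ln(1+\kappa_s)\le\log_2L_j\le L_{j+1}.$$
Lemma A.2 with $L=L_{j+1}$ gives $\kappa_t\le L_{j+1}$ for some $t\le s+12d$. ∎

### A.3. Proof of Theorem 4.3

By Theorem 4.2, we have $\kappa_s\le e^{10}$ for some $s\le12d(\log^*(2K)+1)$. The rest is Khachiyan's argument, which we include for completeness.

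Let $f_t=-\ln\psi(C_t)$. This is nonnegative because $C_t\in\mathcal C$. The inequality of arithmetic and geometric means, together with (4), gives
$$f_t\le\ln\tau(C_t)\le\ln\kappa_t .$$
Evaluating (2) at $a=1-1/\kappa_t$ gives
$$d\,(f_t-f_{t+1})\ge g(\kappa_t),\qquad g(\kappa)=\ln\kappa-1+1/\kappa .$$
Since $g(1)=0$ and $g'(1+u)=u/(1+u)^2$, the function $g$ increases on $[1,\infty)$, and $g(1+u)\ge u^2/8$ for $0\le u\le1$.

As $f_s\le10$, the algorithm reaches $\kappa_t\le2$ within $80d$ further steps. Likewise, if $\kappa_t\le1+2u$ with $u\le\frac12$, then $f_t\le2u$, and a value at most $1+u$ is reached within $16d/u$ steps.

Apply this for $u=\frac12,\frac14,\dots$ until $u\le\varepsilon$. The last value of $u$ is at least $\varepsilon/2$, so these stages take at most $64d/\varepsilon$ steps in total. ∎

### A.4. Proof of Theorem 5.1

The matrices $C_t$ increase, so $\kappa_t$ is nonincreasing. Write $\tau_t=\tau(C_t)$. We first show that
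$$1+\kappa_s\le b\quad\Longrightarrow\quad\kappa_{s+2j}\le bd/j\quad\text{for all }j\ge1. \tag{8}$$

By (3) and Cauchy–Schwarz, $x_t^\top C_t^{-2}x_t\ge\kappa_t^2$. For $t\ge s$, equations (7) and (4) therefore give
$$\tau_t-\tau_{t+1}\ge\frac{\kappa_t^2}{bd}\ge\frac{\tau_t^2}{bd}.$$
The second bound implies $1/\tau_{t+1}\ge1/\tau_t+1/(bd)$, so $\tau_{s+j}\le bd/j$. Summing the first bound over $s+j\le t<s+2j$ gives $j\kappa_{s+2j}^2/(bd)\le bd/j$. This proves (8).

Theorem 4.2, followed by (8) with $b=1+e^{10}$ and $j=\lceil bd\rceil$, gives a time $t_1=O(d\log^*d)$ with $\kappa_{t_1}\le1$. For $n\ge5(t_1+1)$, apply (8) with $s=t_1$, $b=2$ and $j=\lfloor(n-t_1)/2\rfloor\ge2n/5$. This yields $\kappa_n\le5d/n$. ∎

## B. A linear number of iterations is not enough

We prove Theorem 4.4(a). The instance consists of orthogonal bases $\mathcal X_0,\dots,\mathcal X_h$ of increasing length. Points of later bases are spread over many blocks of coordinates. Until the current basis is exhausted, a few of its blocks are covered much worse than the others, and a short point concentrated there outscores every longer one. We do not assume $C^\star=I$ in this appendix.

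### B.1. The instance

Let $\eta=2^{-14}$. We define nested partitions of $(0,d]$ into half-open intervals, called *blocks*. Level $h$ has the single block $(0,d]$.

For $\ell=h,\dots,1$, list the $n_\ell$ blocks of level $\ell$. Give the $j$-th block $B$ the label
$$\sigma_B=2^{9+n_\ell+j},\qquad j=1,\dots,n_\ell,$$
and cut it into $\sigma_B/\eta$ blocks of equal length. These form level $\ell-1$.

The labels on one level are distinct powers of two. Hence any nonempty family $\mathcal U$ of level-$\ell$ blocks, with largest label $\sigma$, satisfies
$$\sigma\ge2^{11},\qquad n_\ell+\sum_{B\in\mathcal U}\sigma_B\le3\sigma. \tag{9}$$

**Size of the blocks.** Let $Q=\prod_{\ell=1}^h2^{23+2n_\ell}$. Every block has length $|B|\ge d/Q$. By construction,
$$2^{23+2n_\ell}\le n_{\ell-1}\le2^{24+2n_\ell}.$$
In particular $n_\ell\le\sqrt{n_{\ell-1}}$, so $Q\le n_0n_1\cdots n_{h-1}\le n_0^2$.

The numbers $y_\ell=4n_\ell+50$ satisfy $y_h=54$, $y_{\ell-1}\le2^{y_\ell}$ and $4Q\le2^{y_0}$. Since $\log^*54=4$, we get $\log^*(4Q)\le h+5<\log^*K$. Therefore
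$$4Q<K\le d .$$
Each block thus has length at least one, and the number $k_B$ of integers in it lies between $|B|/2$ and $2|B|$. We regard these integers as the coordinates of $B$.

**The points.** For each block $B$ of level $\ell$, take an orthonormal basis of its coordinate subspace. For $\ell=0$, use the standard basis. For $\ell\ge1$, use the rows of the discrete Hartley matrix of order $k=k_B$. This is the orthogonal matrix with entries
$$k^{-1/2}\big(\cos(2\pi pq/k)+\sin(2\pi pq/k)\big),\qquad 0\le p,q<k,$$
whose squares are at most $2/k$. Scale these basis vectors to squared length
$$w_B=\eta^\ell|B| .$$

Let $\mathcal X_\ell$ be the $d$ mutually orthogonal points obtained on level $\ell$, and put $D_\ell=\sum_{x\in\mathcal X_\ell}xx^\top$. These matrices are diagonal. On a block $B$ of level $\ell\ge1$,
$$D_\ell=w_BI,\qquad D_{\ell-1}=(w_B/\sigma_B)I. \tag{10}$$
In particular $D_\ell\succeq2D_{\ell-1}$. Also $D_h\preceq dI\preceq QD_0$.

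The squared entries of a point of level $\ell'\ge1$ are at most $4\eta^{\ell'}$. So if $B$ has level $\ell$ and the point $z$ has a higher level, then
$$\sum_{i\in B}z_i^2\le4\eta^{\ell+1}k_B\le8\eta\,w_B. \tag{11}$$

Finally, let $R=2Q$. The set $\mathcal X$ consists of $\mathcal X_0\cup\dots\cup\mathcal X_h$ and the sets $c\mathcal X_0$ for $R-1$ distinct numbers $c\in[0.9,1)$. These shrunken copies never have maximal score. Since $h\le Q$, the number of points is $(R+h)d\le Kd$.

### B.2. The two starts

Both starts satisfy
$$\tfrac12D_0\preceq C_0\preceq2D_0. \tag{12}$$

For the Kumar–Yıldırım start, the point of $\mathcal X_0$ on the $i$-th axis has $x_i^2\ge1$, while points of higher levels have $x_i^2\le4\eta$. So the start selects $\mathcal X_0$, and $C_0=D_0$.

For the uniform start,
$$C_0=\frac{\beta D_0+D_1+\dots+D_h}{R+h}\qquad\text{with }0.81R\le\beta\le R .$$
Now (12) follows from $h\le R/2$ and $D_1+\dots+D_h\preceq2D_h\preceq RD_0$.

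### B.3. The run

We show by induction that, during the first $hd$ steps, $\kappa_t\ge512$ and the algorithm selects each point of $\mathcal X_1$ once, then each point of $\mathcal X_2$ once, and so on.

Suppose this holds before step $t=(\ell-1)d+r$, where $1\le\ell\le h$ and $0\le r<d$. Let $S\subset\mathcal X_\ell$ be the $r$ points already selected on level $\ell$, and put $E=\sum_{x\in S}xx^\top$.

Assumption 4.1 applies to all earlier steps. Every selected point therefore has coefficient at most $2$ in $C_t$. The points of $S$ and $\mathcal X_{\ell-1}$ have been rescaled at most $2d$ times, so their coefficients are at least $\frac12e^{-4}>2^{-7}$. For level $0$, the corresponding matrix bounds follow from (12). Since $D_0+\dots+D_{\ell-1}\preceq2D_{\ell-1}$, we obtain
$$2^{-7}(D_{\ell-1}+E)\ \preceq\ C_t\ \preceq\ 4D_{\ell-1}+2E. \tag{13}$$

Let $\mathcal U$ be the family of level-$\ell$ blocks that still have an unselected point of $\mathcal X_\ell$, and let $\sigma$ be their largest label. We compare three kinds of points.

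*Unselected points of level $\ell$.* Let $x$ be such a point in the block $B$ with label $\sigma$. Then $Ex=0$, so (10) and (13) give $x^\top C_tx\le4w_B^2/\sigma$. By Cauchy–Schwarz,
$$\kappa_t\ge x^\top C_t^{-1}x\ge\frac{\|x\|^4}{x^\top C_tx}\ge\frac\sigma4\ge512 .$$

*Points of $S$ or of lower levels.* These satisfy $xx^\top\preceq D_{\ell-1}+E\preceq2^7C_t$. Their scores are at most $128$.

*Points of higher levels.* The matrix $D_{\ell-1}+E$ dominates the diagonal matrix that equals $w_B/\sigma_B$ on blocks $B\in\mathcal U$ and $w_B$ on the other level-$\ell$ blocks. By (13), (11) and (9), a point $z$ of higher level has
$$z^\top C_t^{-1}z\le2^7\cdot8\eta\Big(n_\ell+\sum_{B\in\mathcal U}\sigma_B\Big)\le\frac{3\sigma}{16}<\frac\sigma4 .$$

Every point of maximal score therefore lies in $\mathcal X_\ell\setminus S$. This completes the induction.

For $t\le(h-1)d$, no point of $\mathcal X_h$ has yet been added. The top block has label $2^{11}$, so
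$$C_t\preceq4D_{h-1}=D_h/512 .$$
The matrix $D_h$ belongs to $\mathcal C$, being the matrix of the uniform design on $\mathcal X_h$. Hence $\psi(C_t)\le\psi(C^\star)/512$. ∎

## C. The second phase takes order $d/\varepsilon$ iterations

We prove Theorem 4.4(b). Let $q_1,\dots,q_d$ be the rows of the Hartley matrix of order $d$, and let
$$\mathcal X=\{q_1,\dots,q_d\}\cup\{e_1/\sqrt2,\dots,e_d/\sqrt2\}.$$
The squared entries of each $q_i$ are at most $2/d<\frac12$, so the Kumar–Yıldırım start is $C_0=\frac12I$. The uniform start is $C_0=\frac34I$.

By induction, $C_t$ is diagonal in the basis $q_1,\dots,q_d$. Indeed, for such a matrix the maximal score belongs to a $q_i$ with the smallest eigenvalue, and the shorter points score at most half as much.

Put $u_t=1-1/\kappa_t$, so that the smallest eigenvalue is $1-u_t$. The step (1) raises this eigenvalue to exactly $1$ and divides all the others by $1+u_t/(d-1)$. In particular, no eigenvalue ever exceeds $1$.

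We claim that $u_t>0$ and $1/u_t\le4+2t/d$. For $t<d$, some $q_i$ has not yet been selected. Its eigenvalue is at most $\frac34$, so $u_t\ge\frac14$.

For $t\ge d$, some $q_i$ was not selected in any of the $d-1$ steps $s=t-d+1,\dots,t-1$. Let $\bar u$ be the mean of $u_s$ over these steps. Then
$$\kappa_t\ge\prod_s\Big(1+\frac{u_s}{d-1}\Big)\ge1+\bar u .$$
The mean of these indices $s$ is $t-d/2$. By convexity of $u\mapsto1/u$ and the induction hypothesis,
$$\frac1{u_t}\le1+\frac1{\bar u}\le1+\frac1{d-1}\sum_s\frac1{u_s}\le5+\frac{2(t-d/2)}d=4+\frac{2t}d .$$
This proves the claim, and so $\kappa_t-1\ge u_t\ge d/(4d+2t)$. ∎
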